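# Breaking the Square Root Barrier in Unconstrained Convex Multiplicative Programming of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization over $R^n$ of the product of a fixed number $p$ of convex polynomials of fixed degree $d$, each bounded below by one, given a bound on the norm of an optimal solution. Parametric methods reach relative error $\epsilon$ with about $\epsilon^{-(p-1)/2}$ convex subproblems. It is shown that this exponent can be lowered by a positive constant depending only on $d$. The running time remains polynomial in $n$ and in the encoding length, and no condition number appears. The basic idea is a dimension-free regularity theorem for the path of solutions of the subproblems. In the opposite direction, the problem is shown to be NP-hard for a convex quartic times a quadratic in one variable. Under the Strong Exponential Time Hypothesis, the gain in the exponent must tend to zero as $d$ grows, and for two factors no gain is possible if arbitrarily many convex quadratic constraints are allowed.

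**Key words.** global minimization, convex multiplicative function, convex polynomial, parametric programming, approximation scheme, computational complexity.

## 1. Introduction

Kuno and Konno [8] proposed to minimize the product of two positive convex functions $f_1,f_2$ by minimizing the convex function $\xi f_1+f_2/\xi$ for suitable values of a parameter $\xi$. They proved that their branch-and-bound procedure is finite and observed that it needs very few subproblems. They also extended it to three factors and to the objective $f_0+f_1f_2$. Two lines of later work concern the worst-case cost of this approach.

The first line gives approximation schemes [4, 7, 11]. For $p$ factors, a geometric grid of ratio $1+\sqrt\epsilon$ in each of $p-1$ parameters yields relative error $O(\epsilon)$, so the cost grows like $\epsilon^{-(p-1)/2}$. The same square root governs indefinite quadratic programming [16], sandwich algorithms [14] and the approximation of solution paths [3]. Faster path following methods exist [9]. However, their bounds involve smoothness and strong convexity constants, which can be exponential in the length of the input.

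The second line gives hardness results. Matsui [10] proved that minimizing the product of two positive linear functions over a polytope is NP-hard, following a related result of Pardalos and Vavasis [12]. These reductions store a combinatorial problem in the inequality constraints. They do not show whether the multiplication of smooth convex functions is hard in itself.

We will treat both questions for convex polynomials of fixed degree $d$ on $R^n$, where $n$ is part of the input. We assume that the factors are at least one and that a bound on the norm of an optimal solution is given. Let $L$ be the encoding length. Our results are as follows.

(i) For every $d$ there is $\gamma_d>0$ such that, for fixed $p\ge2$, the product of $p$ factors can be minimized with relative error $\epsilon$ in time $\epsilon^{-(p-1)/2+\gamma_d}\,\mathrm{poly}(L)$ (Theorem 3.3).

(ii) Minimizing a convex quartic times the fixed quadratic $1-3t+3t^2$ is NP-hard (Theorem 4.4). These are the smallest possible degrees.

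(iii) Under the Strong Exponential Time Hypothesis (SETH), the gain $\gamma_d$ must tend to zero as $d\to\infty$, whatever algorithm is used (Theorem 4.5). For two affine factors and convex quadratic constraints, the exponent $1/2$ cannot be lowered at all (Corollary 4.6).

Thus, under SETH, the exponent $(p-1)/2$ is optimal for no fixed degree, but it is the limit of the optimal exponents. To our knowledge these results are new. Our $\gamma_d$ is very small, and we claim no practical speed-up.

Several ideas are borrowed. The master problem is that of [8]. The growth estimates in Lemma 2.1 are classical (see [2]), and the iteration in Theorem 2.4 is the hole-filling device of elliptic regularity theory [17]. Repeated multiplication of an angle inside a small convex program recalls [1], and sparse trigonometric polynomials were used to encode satisfiability in [13]. Readers are referred to [15] for the minimization of a single convex polynomial.

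In Section 2, we will prove that the path of optimal solutions of the subproblems is, on average, closer to a straight line than convexity alone implies. Section 3 turns this into an algorithm, which also covers $f_0+f_1f_2$. Section 4 contains the lower bounds.

## 2. Master Problem for Convex Polynomials

### 2.1. DEFINITION OF THE PROBLEMS

For fixed $p\ge2$ and $d\ge2$ we consider

$$(\mathrm{CMP})\quad\text{minimize}\ \ f_1(x)\cdots f_p(x),\quad x\in R^n,$$

$$(\mathrm{GCMP})\quad\text{minimize}\ \ f_0(x)+f_1(x)f_2(x),\quad x\in R^n.$$

The $f_i$ are convex polynomials of degree at most $d$ with rational coefficients. A rational $R\ge1$ is given, and we assume that

$$f_i\ge1\ \text{ on }R^n,\qquad |x^*|\le R\ \text{ for some optimal solution }x^*. \tag{2.1}$$

Convexity and (2.1) are not checked by the algorithm. Let $L\ge n$ be the encoding length of the data. A point is *$\epsilon$-optimal* if its value is at most $1+\epsilon$ times the minimum, where $0<\epsilon<1$.

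Adding $\epsilon|x|^2/R^2$ to each $f_i$ never lowers the objective, and raises it at $x^*$ by a factor $1+O(\epsilon)$. Hence the algorithm may assume that the $f_i$ are strongly convex. The modulus will enter the running time only through its logarithm.

Following [8], let us define

$$G(x,\xi)=F_0(x)+\xi F_1(x)+\frac1\xi F_2(x),\qquad h(\xi)=\min_xG(x,\xi),\qquad \xi>0. \tag{2.2}$$

Here the $F_i$ are nonnegative convex polynomials and $F_1$ is strongly convex. The minimizer $x(\xi)$ is unique and smooth in $\xi$. Since $\min_\xi G=F_0+2\sqrt{F_1F_2}$, the choice $(0,f_1,f_2)$ gives a master problem for (CMP) with $p=2$, and $(f_0,f_1^2/2,f_2^2/2)$ gives one for (GCMP).

Until Section 3.2, $d$ bounds the degrees of the $F_i$, and $C$ and the constants in $O(\cdot)$ depend only on $d$. We will often use the following fact. For a polynomial of bounded degree in a bounded number of variables, each coefficient is at most a constant times the maximum modulus on the unit cube.

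### 2.2. FLAT DIRECTIONS OF A CONVEX POLYNOMIAL

Let $D$ be a convex polynomial of degree at most $d$ with $D(0)=0$ and $\nabla D(0)=0$. Suppose that $H=\nabla^2D(0)$ is positive definite.

**LEMMA 2.1.** *For all real $s$ and all $u,w\in R^n$,*

$$D(sw)\le C\max\{s^2,|s|^d\}D(w),\qquad D(u+w)+|u^tHw|\le C[D(u)+D(w)].$$

*Proof.* The polynomial $D(sw)$ is divisible by $s^2$ and lies in $[0,D(w)]$ for $s\in[0,1]$. So its coefficients are $O(D(w))$. This gives the first bound and $w^tHw\le CD(w)$. The second follows from $2D(u+w)\le D(2u)+D(2w)$ and the Cauchy–Schwarz inequality. □

Let us define two remainders, both of which vanish when $D$ is quadratic:

$$M(u,w)=D(u+w)-D(u)-D(w)-u^tHw,\qquad S(u)=D(u)+D(-u)-u^tHu .$$

For $\eta\ge0$, we call $u$ *$\eta$-flat* if

$$|M(su,w)|\le\eta+\tfrac12D(w),\qquad |S(su)|\le\eta,\qquad\forall s\in[-1,1],\ \forall w\in R^n .$$

The next lemma shows that flatness improves faster than quadratically under shrinking, even after a perturbation.

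**LEMMA 2.2.** *There is $\theta\in(0,1/4]$, depending only on $d$, with the following property. If $u$ is $\eta$-flat and $D(u')\le\eta$, then $\theta(u+u')$ is $(\theta^2\eta/2)$-flat.*

*Proof.* Let $v=u+u'$. Apply the identities

$$M(a+b,w)=M(a,b+w)-M(a,b)+M(b,w),$$
$$S(a+b)=S(a)+S(b)+M(a,b)+M(-a,-b)$$

with $a=su$ and $b=su'$. By Lemma 2.1,

$$|M(sv,w)|\le C[\eta+D(w)],\qquad |S(sv)|\le C\eta,\qquad |s|\le1. \tag{2.3}$$

Since $S(sv)$ is divisible by $s^4$, we have $|S(sv)|\le C\theta^4\eta$ for $|s|\le\theta$.

Since $M(0,w)=0$, we have $|M(sv,w)|\le C_0\theta[\eta+D(w)]$ for $|s|\le\theta$. Suppose $C_0\theta\le1/4$. If $D(w)\ge4C_0\theta\eta$, this bound is at most $D(w)/2$, as required.

Otherwise, Lemma 2.1 gives $D(tw)\le C\eta$ for $|t|\le\theta^{-1/d}$. Write

$$M(sv,tw)=\sum_{i,j\ge1,\ i+j\ge3}c_{ij}s^it^j .$$

By (2.3), $|c_{ij}|\le C\theta^{1/d}\eta$. Putting $c_*=\sum_{j\ge2}c_{1j}$, we obtain

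$$M(sv,w)=sc_*+O(s^2\theta^{1/d}\eta),\qquad |s|\le1 .$$

Convexity of $D$ gives

$$0\le D(sv+w)-D(sv)-\nabla D(sv)^tw=D(w)+\sum_{i\ge1,\ j\ge2}c_{ij}s^i=D(w)+sc_*+O(s^2\theta^{1/d}\eta).$$

Taking $s=\pm2\theta$ yields $\theta|c_*|\le D(w)/2+C\theta^{2+1/d}\eta$. Hence

$$|M(sv,w)|\le\tfrac12D(w)+C\theta^{2+1/d}\eta,\qquad |s|\le\theta .$$

The constants do not depend on $\theta$, so a sufficiently small $\theta$ has the stated property. □

Fix this $\theta$. For $\ell\in R^n$ let $D^*(\ell)=\sup_u\{\ell^tu-D(u)\}$ and

$$A(\ell)=\max_{u,\eta}\{2\ell^tu-u^tHu-\eta\mid u\text{ is }\eta\text{-flat}\},\qquad \Delta(\ell)=\theta^{-2}A(\theta\ell)-A(\ell).$$

The maximum is attained because the constraint is closed and $H$ is positive definite. Also $0\le A(\ell)\le\ell^tH^{-1}\ell$.

**LEMMA 2.3.** *We have $\Delta=\Delta(\ell)\ge0$ and*

$$D^*(\ell)+D^*(-\ell)\le A(\ell)+C\Delta . \tag{2.4}$$

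*Moreover, there is $u$ such that, for all $|s|\le1$ and all $w$, we have $D(su)\le4\ell^tH^{-1}\ell$ and*

$$|D(su+w)-D(su)-s\ell^tw-D(w)|\le C\Delta+\tfrac34D(w). \tag{2.5}$$

*Proof.* Let $(u,\eta)$ attain $A(\ell)$. Lemma 2.2 with $u'=0$ gives $\Delta\ge\eta/2$.

For any $w$, we can therefore apply Lemma 2.2 with $u'=w$ and with $2\Delta+D(w)$ in place of $\eta$. With $r=\ell-Hu$, this gives

$$\theta^{-2}A(\theta\ell)\ge A(\ell)+2r^tw-w^tHw-\Delta-\tfrac12D(w).$$

Hence $r^tw\le\Delta+CD(w)$. Replace $w$ by $\pm tw$ for a small constant $t>0$ and divide by $t$. By Lemma 2.1,

$$|r^tw|\le C\Delta+\tfrac14D(w).$$

The expression inside the absolute value in (2.5) equals $M(su,w)-sr^tw$, so (2.5) follows.

By (2.5) with $s=\pm1$, we have $D^*(\pm\ell)\le\ell^tu-D(\pm u)+C\Delta$. Adding the two inequalities and using $|S(u)|\le\eta\le2\Delta$ gives (2.4).

Finally, $A(\ell)\ge0$ implies $D(su)\le u^tHu+\eta\le2\ell^tu$. From $u^tHu\le2\ell^tu$ and the Cauchy–Schwarz inequality, $2\ell^tu\le4\ell^tH^{-1}\ell$. □

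### 2.3. REGULARITY OF THE OPTIMAL PATH

Let $D_\xi(w)=G(x(\xi)+w,\xi)-h(\xi)$.

**THEOREM 2.4.** *There are $\beta,\delta_0\in(0,1/4]$, depending only on $d$, with the following property. Suppose $h\le1$ on $[1/2,4]$ and $0<\delta\le\delta_0$. Then there is a measurable function $E\ge0$ with*

$$\int_1^2E(\xi)\,d\xi\le C\delta^{2+\beta}, \tag{2.6}$$

*and for each $\xi\in[1,2]$ there is an affine map $y:R^1\to R^n$ such that*

$$|G(y(\zeta)+w,\zeta)-G(y(\zeta),\zeta)-D_\xi(w)|\le\tfrac78D_\xi(w)+E(\xi) \tag{2.7}$$

*for all $|\zeta-\xi|\le\delta$ and all $w\in R^n$.*

In particular, $G(y(\zeta),\zeta)\le h(\zeta)+E(\xi)$. Keeping the point $x(\xi)$ fixed would give an average error of order $\delta^2$. The gain $\delta^\beta$ is independent of the dimension and of the coefficients.

*Proof.* Fix $\xi\in[3/4,3]$ and write

$$x=x(\xi),\quad D=D_\xi,\quad H=\nabla^2D(0),\quad \ell=-\nabla F_1(x)+\xi^{-2}\nabla F_2(x),\quad \kappa=\ell^tH^{-1}\ell .$$

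Differentiating the optimality condition gives

$$h''(\xi)=2F_2(x)/\xi^3-\kappa,\qquad 0\le F_2(x)\le3. \tag{2.8}$$

*Step 1: changing the parameter.* For $|s|\le\delta$,

$$\nabla_xG(x,\xi+s)=-s\ell+\frac{s^2}{\xi^2(\xi+s)}\nabla F_2(x).$$

Let $D_i(u)=F_i(x+u)-F_i(x)-\nabla F_i(x)^tu\ge0$, so that $D=D_0+\xi D_1+D_2/\xi$. From $F_2(x\pm tu)\ge0$ and Lemma 2.1 we get

$$|\nabla F_2(x)^tu|\le C/t+Ct^{d-1}D(u),\qquad t\ge1 .$$

Take $t=\delta^{-1/d}$. Replacing $\xi$ by $\xi+s$ changes the weights of $D_1,D_2$ by factors $1+O(\delta)$. Therefore

$$|G(x+u,\xi+s)-G(x,\xi+s)-D(u)+s\ell^tu|\le C\delta D(u)+C\delta^{2+1/d}. \tag{2.9}$$

Let $g(s)=G(x,\xi+s)-h(\xi+s)$ and $u=x(\xi+s)-x$. The polynomial

$$\psi(t)=G(x+tu,\xi+s)-h(\xi+s)$$

lies in $[0,g(s)]$ for $t\in[0,1]$. Hence $D(u)\le C[\psi(1)-\psi(0)-\psi'(0)]\le Cg(s)$. Now (2.9) gives

$$(1-C\delta)g(s)\le D^*(s\ell)+C\delta^{2+1/d}. \tag{2.10}$$

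*Step 2: averaging over $\xi$.* Fix a smooth function $\chi\ge0$ which is supported in $[3/4,3]$ and equals one on $[1,2]$. The other functions of $\xi$ below are semialgebraic, hence measurable. By (2.8) and integration by parts, $\int\chi\kappa\le C$. Also

$$g(\delta)+g(-\delta)=\delta^2\kappa+\delta^2h''(\xi)-[h(\xi+\delta)+h(\xi-\delta)-2h(\xi)]+O(\delta^3).$$

Multiply by $\chi$ and integrate, moving both the second derivative and the second difference from $h$ to $\chi$. These two terms then cancel up to $O(\delta^4)$. Together with (2.10), this gives

$$\int\chi\,[\delta^2\kappa-D^*(\delta\ell)-D^*(-\delta\ell)]\le C\delta^{2+1/d}. \tag{2.11}$$

*Step 3: iteration over the scales.* Define

$$Y(\delta)=\int\chi\,[\kappa-\delta^{-2}A(\delta\ell)].$$

Then $0\le Y\le C$ and

$$\int\chi\,\Delta(\delta\ell)=\delta^2[Y(\delta)-Y(\theta\delta)]. \tag{2.12}$$

By (2.4) and (2.11), there is $C_1\ge1$ with $Y(\delta)\le C_1[Y(\delta)-Y(\theta\delta)]+C\delta^{1/d}$. Thus

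$$Y(\theta\delta)\le(1-1/C_1)Y(\delta)+C\delta^{1/d}.$$

Choose $\beta\in(0,1/(2d)]$ with $\theta^\beta\ge1-1/(2C_1)$. Induction, starting from $\delta\in(\theta\delta_0,\delta_0]$, gives $Y(\delta)\le C\delta^\beta$. By (2.12), $\int\chi\Delta(\delta\ell)\le C\delta^{2+\beta}$.

*Step 4: the affine map.* Let $u$ be given by Lemma 2.3 for the vector $\delta\ell$, and put $y(\xi+s\delta)=x+su$. Apply (2.9) to $su+w$ and to $su$, with parameter $\xi+s\delta$, and subtract. By (2.5) and $D(su)\le4\delta^2\kappa$, the left side of (2.7) is at most $(3/4+C\delta)D(w)+E(\xi)$, where

$$E(\xi)=C\,[\Delta(\delta\ell)+\delta^3\kappa+\delta^{2+1/d}].$$

This proves (2.7) when $\delta_0$ is small, and (2.6) follows from Steps 2 and 3. □

## 3. Algorithm for the Master Problem

### 3.1. BRANCHING PROCEDURE USING CHORDS OF THE PATH

Theorem 2.4 holds only on average, and the global minimum may lie in an exceptional interval. So we need a test which recognizes the good intervals.

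Assume that $h\le1$ on $[1/2,4]$, that the $F_i$ are rational, and that a positive rational lower bound on the modulus of strong convexity of $F_1$ is given. Let $T=C_2n^{3d}$, where $C_2$ is a sufficiently large integer depending only on $d$, and let $\epsilon'=\epsilon/T^d$.

**Procedure CHORD$(a,b)$**

1. Compute rational points $x_a,x_b$ with $G(x_a,a)\le h(a)+\epsilon'$ and $G(x_b,b)\le h(b)+\epsilon'$.
2. Let $\zeta(v)=a+v(b-a)$ and $z(v)=x_a+v(x_b-x_a)$. Form the polynomial
$$\Phi(v,w)=\zeta(v)\,[G(z(v)+w,\zeta(v))-G(z(v),\zeta(v))].$$
3. Let $\Omega=\{w\mid\Phi(0,w)\le\epsilon\}$ and
$$\Psi=\max\{|\Phi(v,w)-\Phi(0,w)|\ :\ |v|\le1,\ w\in\Omega\}.$$
Compute a number $\bar\Psi$ with $\Psi\le\bar\Psi\le Cn^{3d}\Psi$.
4. If $\bar\Psi\le\epsilon/2$, output the segment $[x_a,x_b]$ and return.
5. Call CHORD$(a,(a+b)/2)$ and CHORD$((a+b)/2,b)$. □

Step 1 takes polynomial time by the ellipsoid method, because strong convexity confines the minimizer to a ball whose radius has polynomial encoding length.

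For Step 3 we use [5, Theorem 4.6.1]. Given a separation oracle and inner and outer radii for a convex body in $R^n$, it finds in polynomial time an ellipsoid containing the body whose concentric copy, shrunk by the factor $\sqrt n(n+1)$, lies in the body. This applies to $\Omega$, which is bounded by strong convexity and contains a ball around $0$; both radii have polynomial encoding length.

Rounding a Cholesky factorization of the ellipsoid gives rational affine coordinates for $w$ in which

$$\frac1{2n(n+1)}[-1,1]^n\subset\Omega\subset[-1,1]^n .$$

Let $\bar\Psi$ be the sum of the absolute values of the coefficients of $\Phi(v,w)-\Phi(0,w)$ in $v$ and these coordinates. Clearly $\Psi\le\bar\Psi$. There are $O(n^d)$ monomials, each involving at most $d+1$ variables. Setting the other variables to zero shows that each coefficient is $O(n^{2d}\Psi)$. So Step 3 takes polynomial time as well.

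**LEMMA 3.1.** *Let $[a,b]\subset[1,2]$.*

(i) *If the test in Step 4 succeeds, then*

$$G(z(v),\zeta(v))-\epsilon\le h(\zeta(v)),\qquad\forall v\in[0,1].$$

(ii) *Suppose $\delta=2T(b-a)\le\delta_0$, and let $E$ be given by Theorem 2.4 for this $\delta$. If $E(\xi)\le\epsilon'$ for some $\xi\in[a,b]$, then the test succeeds.*

*Proof.* (i) The convex function $\Phi(v,\cdot)$ vanishes at the interior point $0$ of $\Omega$ and is at least $\epsilon/2$ on the boundary. Hence its minimum lies in $\Omega$. There $\Phi(v,w)\ge\Phi(0,w)-\epsilon/2\ge-2\epsilon'-\epsilon/2\ge-\epsilon$.

(ii) Let $y$ be the affine map for $\xi$. Put $D=D_\xi$ and $e(v)=z(v)-y(\zeta(v))$. Inequality (2.7) applies at $\zeta(v)$ for all $|v|\le T$.

By (2.7) and Step 1, $D(e(0))$ and $D(e(1))$ are at most $16\epsilon'$. Since $e$ is affine, Lemma 2.1 gives

$$D(e(v))\le CT^d\epsilon'=C\epsilon,\qquad |v|\le T .$$

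For $w\in\Omega$ we have $G(x_a+w,a)\le h(a)+2\epsilon$. So (2.7) gives $D(e(0)+w)\le C\epsilon$, and hence $D(w)\le C\epsilon$. Applying (2.7) to $e(v)+w$ and to $e(v)$, we find

$$|\Phi(v,w)|\le C\epsilon,\qquad |v|\le T,\ w\in\Omega .$$

Since $\Phi$ has degree at most $d+2$ in $v$, it follows that $\Psi\le C\epsilon/T$. This constant does not depend on $C_2$, so $\bar\Psi\le\epsilon/2$ when $C_2$ is large. □

**THEOREM 3.2.** *Under the assumptions of this subsection,* CHORD$(1,2)$ *terminates after $\epsilon^{-1/(2+\beta)}\mathrm{poly}(n)$ calls. Each call takes time polynomial in the encoding length and $\log(1/\epsilon)$. For every $\xi\in[1,2]$, some output segment contains a point $z$ with $G(z,\xi)\le h(\xi)+\epsilon$.*

*Proof.* There are $O(T)$ dyadic intervals longer than $\delta_0/(2T)$. Consider a length $\lambda\le\delta_0/(2T)$. By Lemma 3.1(ii), $E>\epsilon'$ throughout every rejected interval of this length. By (2.6), the number of these intervals is at most

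$$\min\{1/\lambda,\ CT^{d+3}\lambda^{1+\beta}/\epsilon\}.$$

This is less than one beyond depth $O(\log(T/\epsilon))$. So the procedure terminates, and all endpoints have short encodings. Summing over dyadic $\lambda$ gives $O((T^{d+3}/\epsilon)^{1/(2+\beta)})$. The last assertion is Lemma 3.1(i). □

### 3.2. APPLICATION TO MULTIPLICATIVE PROGRAMS

**THEOREM 3.3.** *For each $d$ there is $\gamma_d>0$ such that, under (2.1) and for every fixed $p\ge2$, an $\epsilon$-optimal solution of* (CMP) *can be computed deterministically in*

$$\epsilon^{-(p-1)/2+\gamma_d}\,\mathrm{poly}(L)$$

*bit operations. For* (GCMP), *$\epsilon^{-1/2+\gamma_d}\,\mathrm{poly}(L)$ bit operations suffice.*

*Proof.* Make the $f_i$ strongly convex as in Section 2.1, and let $x^*$ be optimal for the modified problem. Comparison with $x=0$ gives $1\le f_i(x^*)\le2^{O(L)}$.

First consider $p=2$ or (GCMP). The optimal parameter $\xi^*$ lies in one of $O(L)$ intervals $[2^j,2^{j+1}]$. Replacing $F_1,F_2$ by $2^jF_1,2^{-j}F_2$ turns this interval into $[1,2]$. Since $h(1)\ge1$, we can compute a rational number between $4h(1)$ and $8h(1)$. After dividing $G$ by it, we have $1/32\le h\le1$ on $[1/2,4]$.

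Apply Theorem 3.2 for every $j$. For each $\xi$ in the whole range, some segment then contains a point $z$ with

$$G(z,\xi)\le(1+32\epsilon)h(\xi). \tag{3.1}$$

For $\xi=\xi^*$ this point is $O(\epsilon)$-optimal. On a segment, the objective is a polynomial in one variable, which can be minimized to accuracy $\epsilon$ by root isolation. We do this on every segment and return the best point.

For $p\ge3$, let $\lambda_3,\dots,\lambda_p$ range over a grid of relative spacing $O(\sqrt\epsilon)$ in $[2^{-O(L)},2^{O(L)}]$. This needs $O((L/\sqrt\epsilon)^{p-2})$ vectors with short encodings. For each of them, generate segments as above with

$$F_0=0,\qquad F_1=f_1,\qquad F_2=f_2+\sum_{i\ge3}\lambda_if_i .$$

For a suitable grid vector and a suitable $\xi$, the $p$ terms $\xi f_1,\ f_2/\xi,\ \lambda_if_i/\xi$ agree at $x^*$ within factors $1+O(\sqrt\epsilon)$. Their arithmetic mean at $x^*$ is then at most $1+O(\epsilon)$ times their geometric mean. By (3.1) and the arithmetic–geometric mean inequality at $z$, the point $z$ is $O(\epsilon)$-optimal.

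The total exponent is $(p-2)/2+1/(2+\beta)$, where $\beta$ is taken for degree $2d$. Rescale $\epsilon$ by a constant. Any positive $\gamma_d<1/2-1/(2+\beta)$ absorbs the powers of $\log(1/\epsilon)$. □

For two quadratic factors much more is true. In that case $x(\xi)$ is a rational function, computable by linear algebra, and root isolation solves the problem in time $\mathrm{poly}(L,\log(1/\epsilon))$. No polynomial of degree three is convex on $R^n$, so the next case is a quartic times a quadratic.

## 4. Lower Bounds for Convex Multiplicative Programs

In this section $d\ge4$ is even, and a complex variable stands for two real variables. Positive constants $c,C$ may depend on fixed data such as $d$ and $p$, but not on the instance.

### 4.1. CONVEX FORMS WHICH MULTIPLY ANGLES

Let $\langle\cdot\rangle$ denote the average over independent uniform angles. Define the *cube gate* and the *product gate*, each with output $y$, by

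$$\Gamma(z;y)=\Big\langle\big[\mathrm{Re}(e^{i\phi}z-\tfrac19e^{3i\phi}y)\big]^d\Big\rangle,$$

$$\Gamma(z_1,z_2,z_3;y)=\Big\langle\Big[\mathrm{Re}\Big(\sum_je^{i\phi_j}z_j-\eta e^{i(\phi_1+\phi_2+\phi_3)}y\Big)\Big]^d\Big\rangle ,$$

where $\eta>0$ is a small rational constant. Both are convex forms with rational coefficients, and they vanish only at the origin. Averaging the inequality $(s+t)^d-s^d-ds^{d-1}t\ge ct^d$ shows that a gate exceeds its tangent plane at any point by at least $c|y-y^*|^d$, where $y^*$ is the output coordinate of that point.

Call a point *regular* if the inputs have a common modulus $r>0$ and the output is $z^3/r^2$ or $z_1z_2z_3/r^2$, respectively. The gates are invariant under the corresponding rotations, under conjugation and under permutations of the inputs. Hence, at a regular point, $\Gamma$ is a fixed rational multiple of $r^d$, and

$$\nabla_{z_j}\Gamma=a\,r^{d-2}z_j,\qquad\nabla_y\Gamma=-b\,r^{d-2}y \tag{4.1}$$

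with rational constants $a,b$ depending on the type of gate. We need $a>b>0$.

For the product gate, let $\eta\to0$. Then $a$ has a positive limit, and

$$\frac b{d\eta}\to\big\langle(\cos\phi_1+\cos\phi_2+\cos\phi_3)^{d-1}\cos(\phi_1+\phi_2+\phi_3)\big\rangle .$$

This is positive, as one sees by expanding in exponentials, because $d-1\ge3$ is odd. So a small $\eta$ gives $a>b>0$.

For the cube gate, let $\rho=\cos\phi-\frac19\cos3\phi$. Then

$$a=d\langle\rho^{d-1}\cos\phi\rangle,\qquad b=\tfrac d9\langle\rho^{d-1}\cos3\phi\rangle,\qquad a-b=d\langle\rho^d\rangle>0 .$$

Call $d$ *admissible* if $b>0$, and put $\mu_d=a/b$. For $d=4$ we find $a=37/27$ and $b=40/2187$.

Since $\rho=\frac43\cos\phi-\frac49\cos^3\phi$ is odd and strictly increasing in $\cos\phi$, the weight $\rho^{d-2}$ concentrates at $\phi=0,\pi$ as $d\to\infty$. At these points $\rho\cos\phi=\rho\cos3\phi>0$. Thus $d=4$ and all large even $d$ are admissible, and

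$$\mu_4<81,\qquad\lim_{d\to\infty}\mu_d=9. \tag{4.2}$$

Now take a rooted tree of gates of one type, in which each node other than a leaf is the output of a gate whose inputs are its children. For cube gates this is a chain. Let

$$Q=\frac bd\,|y_{\rm root}|^d+\sum_{\text{gates}}(a/b)^{\text{depth of the output}}\ \Gamma .$$

**LEMMA 4.1.** *Let $d$ be admissible. Suppose the leaves have a common modulus $r>0$, and let $y^*$ denote the values of the other nodes which make every gate regular. Then*

$$Q\ge\kappa r^d+c\sum|y-y^*|^d,$$

*with equality at $y=y^*$. The rational number $\kappa$ depends only on $d$ and the tree. For a chain of length $N$ we have $\kappa\le C\mu_d^N$.*

*Proof.* By (4.1), the two contributions to the gradient at each non-leaf node cancel at $y^*$. Add the tangent plane inequalities of all terms, noting that every gate has weight at least one. □

### 4.2. ENCODING A BOOLEAN FORMULA

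**LEMMA 4.2.** *Fix $k$, $p\ge2$ and an admissible $d$. From a $k$-CNF formula in $\nu$ variables one can construct in polynomial time a rational polynomial $Z(u,z)$ of degree $d$, with $u\in R^{p-1}$, and a rational $K\ge1$ such that*

$$\log_2K\le(1+o(1))\,\frac{\nu\log_3\mu_d}{p-1}$$

*and the following hold.*

(i) *$Z\ge-K$. The function $Z+K+K\sum_j(1+u_j^2)^{d/2}$ is convex and is at least $c\max_l|z_l|^d$.*

(ii) *If the formula is satisfiable, then $Z\le0$ at some point with $\max_j|u_j|\le1$.*

(iii) *Otherwise $Z\ge1$ everywhere.*

*Proof.* In this proof, "polynomial" bounds are of the form $\nu^{O(1)}$, with exponents depending on $k,p,d$.

*Step 1: a trigonometric polynomial.* Let $B=\lceil\log_3\nu\rceil+4$ and $B'=\lfloor\log_2(3^B/16)\rfloor$. Split the Boolean variables into blocks of size at most $B'$. An assignment to a block corresponds, through binary digits, to a dyadic subinterval of $[0,1]$ of length $2^{-B'}$.

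For $s\in[0,1]$, let $\pi_l(s)$ be the probability that the $l$th binary digit of $X/J$ is one, where $X$ is binomial with parameters $(J,s)$. This is a polynomial in $s$ of degree at most $J$. Suppose $s$ is within $2^{-B'}/4$ of the midpoint of one of the dyadic intervals. By Chebyshev's inequality, $\pi_l(s)$ is then within $4^{B'+1}/J$ of the corresponding digit.

Associate a complex number $\zeta_j$ of modulus one with block $j$. Make the variables true independently, the $l$th variable of block $j$ with probability $\pi_l((\mathrm{Im}\,\zeta_j)^2)$. Let $W(\zeta)$ be the expected number of violated clauses.

If the formula is unsatisfiable, then $W\ge1$. If it is satisfiable and $J$ is a sufficiently large polynomial, there are target angles such that

$$W(\zeta)\le1/4\quad\text{whenever each }\arg\zeta_j\text{ is within }\pi3^{-B}\text{ of its target}. \tag{4.3}$$

Each clause involves at most $k$ blocks, and $(\mathrm{Im}\,\zeta_j)^2=(2-\zeta_j^2-\bar\zeta_j^2)/4$. So we can expand

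$$\zeta_1W(\zeta)=\sum_\omega c_\omega\zeta^\omega$$

into polynomially many distinct Laurent monomials. The $c_\omega$ are rational and $|c_\omega|\le\max W$. Each $\zeta^\omega$ is a product of an odd, polynomially bounded number of factors $\zeta_j$ or $\bar\zeta_j$. Insert pairs $\zeta_1\bar\zeta_1$ until this number is a power of three greater than one.

*Step 2: evaluating it by minimization.* For each $\omega$, take a complete ternary tree of product gates whose leaves are these factors. Let $Q_\omega,\kappa_\omega$ be as in Lemma 4.1, and let $y_\omega$ be the root. The heights are $O(\log\nu)$, so all weights are polynomially bounded. Put

$$V=\Lambda_1\sum_\omega(Q_\omega-\kappa_\omega)+\Big|\sum_\omega c_\omega y_\omega\Big|^d .$$

For arbitrary complex $\zeta$, let $V^*(\zeta)$ be the minimum of $V$ over the non-leaf nodes. When all $|\zeta_j|=1$ and $\Lambda_1\ge1$ is a sufficiently large polynomial, Lemma 4.1 gives

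$$V^*(\zeta)\le W(\zeta)^d,\qquad V^*(\zeta)\ge2^{-d}\ \text{ if }W(\zeta)\ge1. \tag{4.4}$$

Indeed, if $W\ge1$ and $|\sum c_\omega y_\omega|<1/2$, then some root is at distance at least $1/(2\sum|c_\omega|)$ from its regular value, and the first term of $V$ is at least one.

We have $V\ge-\kappa'$, where $\kappa'=\Lambda_1\sum\kappa_\omega$ is polynomially bounded. The function $V^*$ is convex and polynomially bounded on $\max|\zeta_j|\le3$. It is therefore Lipschitzian on $\max|\zeta_j|\le2$ with a polynomial constant. Choose an inverse polynomial $\varrho\le1/2$ such that moving each $\zeta_j$ by at most $2\varrho$ from a point of the unit circle changes $V^*$ by at most $4^{-d}$.

*Step 3: generating the $\zeta_j$ from $p-1$ real numbers.* Take $p-1$ chains of cube gates of length $N$, with forms $Q^{(j)}$ and leaves $1+iu_j$. If $1+iu_j=re^{i\vartheta}$, the regular value of the $l$th node is $re^{i3^l\vartheta}$.

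Distribute the blocks evenly among the chains. Identify their variables $\zeta$ with the nodes $N_0,N_0+B,N_0+2B,\dots$, where $N_0=O(\log\nu)$ is chosen below. We may then take

$$3^N=2^{(1+o(1))\nu/(p-1)}. \tag{4.5}$$

Define

$$Z_0=V+\Lambda_2\sum_{j=1}^{p-1}\big[Q^{(j)}-\kappa(1+u_j^2)^{d/2}+u_j^2\big].$$

Each bracket is nonnegative by Lemma 4.1. Choose a polynomial $\Lambda_2\ge1$, independent of $N_0$, so that the second term is at least $\kappa'+1$ whenever some $|u_j|>\varrho$ or some chain node is farther than $\varrho$ from its regular value.

Suppose the formula is unsatisfiable. In the two cases just mentioned, $Z_0\ge1$. Otherwise every $\zeta_j$ is within $2\varrho$ of the unit circle, and (4.4) gives $Z_0\ge2^{-d}-4^{-d}\ge15\cdot4^{-d}$.

Suppose the formula is satisfiable. Every point of the unit circle has a $3^B$th root within angle $\pi3^{-B}$ of any target. Working backward along each chain, we meet the condition in (4.3) with $|\vartheta|\le\pi3^{-N_0}$. Choose $N_0$ so that this forces $|u_j|\le\varrho$ and $\Lambda_2\sum u_j^2\le4^{-d}$. With regular values on the chains and minimizing values on the trees, $Z_0\le3\cdot4^{-d}$.

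Thus $Z=4^dZ_0-3$, with $z$ the vector of all non-leaf nodes, satisfies (ii) and (iii). Property (i) holds with $K=4^d(\Lambda_2\kappa+\kappa')+3$, since every gate is at least $c|y|^d$. The bound on $K$ follows from $\kappa\le C\mu_d^N$ and (4.5). □

### 4.3. REDUCTION TO A PRODUCT

The only nonconvex part of $Z$ is an explicit polynomial in $u$. We will absorb it into convex factors whose product is very flat.

Call rational convex polynomials $q_1,\dots,q_p$ on $R^{p-1}$ a *plateau of order* $m>d$ if

$$q_i\ge c,\qquad\nabla^2q_1(t)\succeq c(1+|t|^{d-2})I,\qquad\prod_iq_i\ge1$$

everywhere, and $\prod_iq_i(t)=1+O(|t|^m)$ near $t=0$.

**EXAMPLE 1.** For $p=2$ and $d=4$, let

$$q_1=1+3t+6t^2+9t^3+9t^4,\qquad q_2=1-3t+3t^2 .$$

Then $q_1q_2=1+27t^6$, $q_2\ge1/4$ and $q_1''=108(t+1/4)^2+21/4$. This is a plateau of order $6$. □

**EXAMPLE 2.** For any $p$ and any even $m>d$, let $q_{j+1}=1+t_j+t_j^m$ for $1\le j\le p-1$. These are convex and bounded away from zero. Let $q_1=P+\Lambda|t|^m$, where $P$ is the Taylor polynomial of degree $m-1$ of $\prod_j(1+t_j)^{-1}$.

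On a small ball around $0$, the Hessian of $P$ is uniformly positive definite, and $q_1\ge\prod_j(1+t_j)^{-1}$ for large $\Lambda$. Outside this ball, $\Lambda|t|^m$ and its Hessian dominate $P$ and its Hessian, and $q_1$ is as large as we wish. So a large $\Lambda$ gives a plateau of order $m$. □

**LEMMA 4.3.** *Fix $k$, an admissible $d$ and a plateau of order $m$. From a $k$-CNF formula in $\nu$ variables one can construct in polynomial time an instance of* (CMP) *satisfying (2.1), and a rational $\epsilon$ with*

$$\log_2\frac1\epsilon\le(1+o(1))\,\frac m{m-d}\cdot\frac{\nu\log_3\mu_d}{p-1}, \tag{4.6}$$

*such that satisfiability is decided by comparing the value of any $\epsilon$-optimal solution with a known threshold. The factor $f_1$ has degree at most $\deg q_1$, and $f_i$ is a constant multiple of $q_i$ for $i\ge2$.*

*Proof.* Let $c_1,c_2$ be small positive rational constants, chosen in this order. Let $\sigma\le1$ be the largest power of two with $\sigma^{m-d}\le c_2/K$, and let $\tau=c_1\sigma^d/K$. Put

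$$f_1(t,z)=q_1(t)+\tau Z(t/\sigma,z),\qquad f_i=q_i\quad(i\ge2).$$

By Lemma 4.2(i), $f_1$ is the sum of a convex function and

$$q_1(t)-c_1\sum_j(\sigma^2+t_j^2)^{d/2}.$$

For small $c_1$ the latter is convex, and $f_1\ge q_1-c_1\ge q_1/2$. On the set where the product does not exceed its value at the origin, this inequality bounds $t$, and Lemma 4.2(i) then bounds $z$. So the minimum is attained, and we can compute a suitable $R$ of polynomial encoding length.

If the formula is unsatisfiable, then everywhere

$$\prod_if_i\ge\prod_iq_i+\tau\prod_{i\ge2}q_i\ge1+c_0\tau$$

for a rational constant $c_0\in(0,1]$. If it is satisfiable, Lemma 4.2(ii) gives a point where the product is at most $1+C\sigma^m$. For small $c_2$ this is at most $1+c_0\tau/4$.

Hence $\epsilon=c_0\tau/4$ separates the two cases. Since $1/\epsilon=O(K^{m/(m-d)})$, (4.6) holds. Multiplying the factors by constants makes them at least one. □

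**THEOREM 4.4.** *Under (2.1), it is NP-hard to decide whether the minimum over $R^n$ of $f_1f_2$ is at most a given rational number, even if $f_1$ is a convex quartic and $f_2(x)=4(1-3x_1+3x_1^2)$. Unless* P = NP, *no algorithm finds $\epsilon$-optimal solutions of these problems in time $\mathrm{poly}(L,\log(1/\epsilon))$.*

*Proof.* Apply Lemma 4.3 with $k=3$ and Example 1. □

SETH [6] asserts that for every $\gamma>0$ there is $k$ such that no deterministic algorithm decides $k$-SAT on $\nu$ variables in time $O(2^{(1-\gamma)\nu})$. The algorithms below are deterministic as well.

**THEOREM 4.5.** *Assume* SETH.

(i) *No algorithm finds $\epsilon$-optimal solutions of the problems in Theorem 4.4 in time $\epsilon^{-1/12}\mathrm{poly}(L)$.*

(ii) *For every $p\ge2$ and every $\alpha<(p-1)/2$, there is a fixed degree for which no algorithm finds $\epsilon$-optimal solutions of* (CMP) *under (2.1) in time $\epsilon^{-\alpha}\mathrm{poly}(L)$.*

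*Proof.* The degrees in Lemma 4.3 do not depend on $k$. So, by (4.6), an algorithm with exponent $\alpha$ contradicts SETH unless

$$\alpha\ge\frac{(p-1)(1-d/m)}{\log_3\mu_d}. \tag{4.7}$$

For Example 1, the right side exceeds $1/12$ by (4.2). For Example 2 with $m=d^2$, it tends to $(p-1)/2$ as $d\to\infty$. □

Finally, Theorem 3.3 cannot be extended to arbitrary constraints of fixed degree.

**COROLLARY 4.6.** *Assume* SETH *and let $\alpha<1/2$. Consider minimizing the product of two affine functions subject to convex quadratic constraints, both functions being at least one on the feasible set. No algorithm finds feasible $\epsilon$-optimal solutions of these problems in time $\epsilon^{-\alpha}\mathrm{poly}(L)$.*

*Proof.* Let $d$ be a large power of two and let $l=d^2$. Put

$$q(t)=\sum_{j=0}^l\frac{t^j}{j!}=\frac1{l!}\int_0^\infty(t+s)^le^{-s}ds .$$

The integral shows that $q>0$ and $q''>0$. Also

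$$[q(t)q(-t)]'=t^l[q(t)-q(-t)]/l!,$$

which has the sign of $t$. Hence $q(t),q(-t)$ is a plateau of order $l+2$, and we use it in Lemma 4.3.

The gates, the function $|y|^d$ and $q$ are averages, with positive density, of powers of affine forms from continuous families in which the rational members are dense. A linear functional which is nonnegative on such a family and zero on its average vanishes on the family. So each average lies in the relative interior of the cone generated by the family, and hence of a cone generated by finitely many rational members.

For $q$ this cone has full dimension among the polynomials of degree at most $l$. For small $c_1$ it therefore contains $q(t)-c'(\sigma^2+t^2)^{d/2}$ for all $0\le c'\le c_1$ and $0\le\sigma\le1$.

By linear programming we can now write each of $f_1,f_2$ as a constant plus a nonnegative rational combination of terms $\ell^{2^j}$, with $\ell$ rational and affine. Replace each term by a new variable $v_j$, subject to

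$$\ell^2\le v_1,\quad v_1^2\le v_2,\quad\dots,\quad v_{j-1}^2\le v_j .$$

The factors become affine, they are at least $f_1,f_2$ on the feasible set, and the minimum is unchanged. So (4.7) applies with $p=2$ and $m=d^2+2$. Letting $d\to\infty$ completes the proof. □

Under SETH, the optimal exponent for a convex quartic times a convex quadratic thus lies strictly between $1/12$ and $1/2$. Its exact value remains open.
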